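\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Randomized Nonlinear Component Analysis\\ Without Matrix Bernstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random features turn kernel Principal Component Analysis (PCA) and kernel Canonical Correlation Analysis (CCA) into linear problems of moderate size. \citet{LP14} stated operator norm error bounds for both, with proofs based on the matrix Bernstein inequality.

We show that their main bound, on the kernel matrix, follows from a one-line variance computation that also removes its logarithms. We then recover the finer estimate inside their proof from the differential inequality $f''\le f'$. Neither argument calls on a concentration theorem.

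Their bound for CCA is false as stated. The same variance computation proves it when the regularizer is large enough, and gives a replacement for every regularizer. A counterexample with Gaussian kernels shows that our condition on the regularizer is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Kernel PCA and kernel CCA find nonlinear structure in $n$ observations by solving eigenproblems built from $n\times n$ kernel matrices. Their randomized versions, RPCA and RCCA, replace each kernel matrix $K$ by an average $\hat K$ of $m$ random matrices $zz^T$, where $z$ lists the values of one random feature on the sample.

The basic guarantee for this replacement is Theorem~3 of \citet{LP14}, which we take as their main theorem:
\begin{equation}\label{eq:main}
\E\|\hat K-K\|\le\sqrt{\frac{3n^2\log n}{m}}+\frac{2n\log n}{m}.
\end{equation}
Here $n\ge2$ is implicit, since the right side vanishes at $n=1$. On the way to \eqref{eq:main}, they show that if $\|z\|^2\le B$, then
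\begin{equation}\label{eq:fine}
\E\|\hat K-K\|\le\sqrt{\frac{3B\|K\|\log n}{m}}+\frac{2B\log n}{m}.
\end{equation}
Their argument checks the hypotheses of the matrix Bernstein inequality, which does the real work.

This paper proves both bounds from first principles. For \eqref{eq:main}, it is enough that variances of independent variables add (Theorem~\ref{thm:pca}). For \eqref{eq:fine}, it is enough to differentiate the trace exponential twice (Theorem~\ref{thm:fine}). A reader who wants only the main theorem can stop after Theorem~\ref{thm:pca}.

The companion result for RCCA, Theorem~4 of \citet{LP14}, cannot be proved as stated. We give a corrected bound with a short proof (Theorem~\ref{thm:cca}) and a counterexample to the original (Theorem~\ref{thm:lower}). We also show that the originally claimed rate does hold for the squared canonical correlations.

\subsection{Related Work}

Random Fourier features are due to \citet{RR07}. The later operator norm analyses of \citet[Section~6.5]{Tropp15} and \citet{GPP16} also rely on matrix Bernstein. The variance computation that we use instead is classical. It underlies sampled matrix multiplication \citep{DKM06}, and \citet{SS15} carried it out for Fourier features. Theirs is the closest work to Theorem~\ref{thm:pca}: applied to counting measure on the sample, their $L_2$ formula gives our Frobenius estimate. We claim no novelty for that estimate. Our point is that it already implies \eqref{eq:main}, and that a weighted form of it repairs the RCCA theorem.

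Bounds of the form \eqref{eq:fine} go back to \citet{Rudelson99}. Existing proofs use Lieb's concavity theorem \citep{Tropp12}, exchangeable pairs \citep{Mackey14}, or, with larger constants, symmetrization followed by the Golden--Thompson inequality \citep{Oliveira10} or by trace moment estimates \citep{Tropp16}. We need none of these. Our Lemma~\ref{lem:exp} is a known consequence of Lieb's theorem \citep{Tropp12}, but we have not seen the proof given here. Its ingredients are familiar: the second derivative estimate is the standard bound on the Duhamel two-point function \citep{DLS78}, and the device of bounding one derivative by the previous one appears in \citet{Bach10}. We then remove one summand at a time, as Oliveira and Tropp do.

For CCA, \citet[Theorem~5.2]{LP16} returns to the problem and controls the error through the kernel matrices, and \citet{Wang16} treats Nystr\"om approximations. We also argue by perturbation, using the resolvent identity as \citet{CMT10} do for ridge regression. Our counterexample concerns only the 2014 statement, and we know of no earlier one.

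\section{Random Fourier Features}

Throughout, the data are fixed and logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

Let $k$ be a real, continuous, positive definite, shift-invariant kernel with $\kappa:=k(x,x)\le1$, and let $K_{jl}=k(x_j,x_l)$. By Bochner's theorem, $k(x,y)=\kappa\,\E\cos(w^T(x-y))$ for some random vector $w$. Draw $b$ uniformly from $[0,2\pi]$, independently of $w$, and set
\[
z:=\sqrt{2\kappa}\,\bigl(\cos(w^Tx_j+b)\bigr)_{j=1}^n,\qquad
\hat K:=\frac1m\sum_{i=1}^m z_iz_i^T,
\]
where $z_1,\dots,z_m$ are independent copies of $z$. Our upper bounds use only the following properties:
\begin{equation}\label{eq:features}
\E zz^T=K,\qquad \tr K\le n,\qquad \|z\|^2\le2n,\qquad \E\|z\|^4\le\tfrac32n^2.
\end{equation}
The first follows by averaging $2\cos(\alpha+b)\cos(\alpha'+b)=\cos(\alpha-\alpha')+\cos(\alpha+\alpha'+2b)$ over $b$. The next two are immediate. The last follows from Cauchy--Schwarz, since each coordinate of $z$ has fourth moment $4\kappa^2\cdot\frac38\le\frac32$.

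\paragraph{Normalization.}
\citet{LP14} print the cosines without the factor $\sqrt{2\kappa}$, which for $\kappa=1$ would make $\hat K$ converge to $K/2$. Their proof assumes that $\E zz^T=K$ and that the coordinates of $z$ lie in $[-1,1]$. Any features with those two properties also satisfy \eqref{eq:features}, so we cover their hypotheses as well as correctly scaled Fourier features.

\subsection{Variance of Random Kernel Matrices}

\begin{lemma}\label{lem:var}
For every fixed $M\in\reals^{n\times n}$,
\[
\E\|(\hat K-K)M\|_F^2\le\frac1m\,\E\bigl[\|z\|^2\|M^Tz\|^2\bigr].
\]
\end{lemma}
\begin{proof}
Each entry of $\hat KM$ is an average of $m$ independent copies of the corresponding entry of $zz^TM$. Its variance is therefore at most $1/m$ times the second moment of that entry. Sum over the entries, and use $\|zz^TM\|_F=\|z\|\,\|M^Tz\|$.
\end{proof}

\section{Principal Component Analysis (PCA)}

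Kernel PCA computes the eigensystem of $K$, and RPCA computes that of $\hat K$. The quantity to control is thus $\|\hat K-K\|$.

\subsection{Convergence of RPCA}

\begin{theorem}\label{thm:pca}
Under \eqref{eq:features}, $\E\|\hat K-K\|\le\sqrt{3n^2/(2m)}$. In particular, \eqref{eq:main} holds for all $n\ge2$ and $m\ge1$.
\end{theorem}
\begin{proof}
By Jensen's inequality, $\|\cdot\|\le\|\cdot\|_F$, and Lemma~\ref{lem:var} with $M=I$,
\[
\bigl(\E\|\hat K-K\|\bigr)^2\le\E\|\hat K-K\|_F^2\le\frac{\E\|z\|^4}{m}\le\frac{3n^2}{2m}.
\]
Since $\log n\ge\log2>\frac12$, the resulting bound is below the first term of \eqref{eq:main}.
\end{proof}

\subsection{Dependence on the Norm of the Kernel Matrix}

The estimate \eqref{eq:fine} can improve on Theorem~\ref{thm:pca} when $\|K\|$ is much smaller than $n/\log n$. To recover it, we use the following lemma.

\begin{lemma}\label{lem:exp}
Let $H$ be a fixed symmetric matrix, and let $P$ be a random symmetric matrix with $0\preceq P\preceq I$. For every $\theta\in\reals$,
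\[
\E\tr e^{H+\theta P}\le\tr e^{H+(e^\theta-1)\E P}.
\]
\end{lemma}
\begin{proof}
First let $P$ be any fixed symmetric matrix. Put $W=H+tP$ and $f(t)=\tr e^W$. Duhamel's formula $\frac{d}{dt}e^W=\int_0^1e^{sW}Pe^{(1-s)W}ds$ gives $f'(t)=\tr(Pe^W)$. In an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_j$, it also gives
\[
f''(t)=\sum_{j,l}P_{jl}^2\int_0^1e^{s\lambda_j+(1-s)\lambda_l}\,ds.
\]
The integral is positive, and it is at most $(e^{\lambda_j}+e^{\lambda_l})/2$ by convexity of the exponential. Hence
\[
0\le f''(t)\le\tr(P^2e^W).
\]
The left inequality says that $\tr\exp$ is convex on symmetric matrices.

If $0\preceq P\preceq I$, then $P^2\preceq P$, and the right inequality gives $f''\le f'$. So $e^{-t}f'(t)$ is nonincreasing: $f'(t)\le e^tf'(0)$ for $t\ge0$, and the reverse holds for $t\le0$. Integrating from $0$ to $\theta$ gives, for either sign of $\theta$,
\[
f(\theta)\le f(0)+(e^\theta-1)f'(0).
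\]
Now let $P$ be random and take expectations:
\[
\E\tr e^{H+\theta P}\le\tr e^H+(e^\theta-1)\tr\bigl(e^H\,\E P\bigr)\le\tr e^{H+(e^\theta-1)\E P}.
\]
The last step holds because the convex function $\tr\exp$ lies above its tangent at $H$.
\end{proof}

What remains is the usual Chernoff computation.

\begin{theorem}\label{thm:fine}
Suppose that $\E zz^T=K$ and $\|z\|^2\le B$. For $u>0$, define
\[
\varepsilon(u):=\sqrt{\frac{2B\|K\|u}{m}}+\frac{Bu}{3m}.
\]
Then $\E\|\hat K-K\|\le\varepsilon(\log2n)$ and $\mathbb P\bigl(\|\hat K-K\|>\varepsilon(u)\bigr)\le2ne^{-u}$. Moreover, \eqref{eq:fine} holds for all $n\ge2$.
\end{theorem}
\begin{proof}
We may assume $K\ne0$, since otherwise $z=0$ almost surely. Put
\[
P_i=z_iz_i^T/B,\qquad S=\sum_{i=1}^mP_i=\frac mB\hat K,\qquad v=\|\E S\|=\frac mB\|K\|.
\]
For $\theta\in\reals$, let $H_i=\sum_{j\le i}\bigl(\theta P_j-(e^\theta-1)\E P_j\bigr)$. Condition on $P_1,\dots,P_{i-1}$ and apply Lemma~\ref{lem:exp} with $H=H_{i-1}-(e^\theta-1)\E P_i$. This gives $\E\tr e^{H_i}\le\E\tr e^{H_{i-1}}$, and so $\E\tr e^{H_m}\le n$.

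We have $\theta(S-\E S)=H_m+\psi(\theta)\,\E S$, where $\psi(\theta)=e^\theta-1-\theta\ge0$. Therefore
\[
\E e^{\lambda_{\max}(\theta(S-\E S))}\le e^{v\psi(\theta)}\,\E\tr e^{H_m}\le ne^{v\psi(\theta)}.
\]
For $0<\theta<3$, the inequality $j!\ge2\cdot3^{j-2}$ for $j\ge2$ shows that $\psi(\pm\theta)\le\theta^2/(2-2\theta/3)$. Adding the estimates for $\theta$ and $-\theta$ yields
\[
\E e^{\theta\|S-\E S\|}\le2n\exp\Bigl(\frac{v\theta^2}{2-2\theta/3}\Bigr).
\]
Choose $1/\theta=1/3+\sqrt{v/(2u)}$, so that
\[
\frac u\theta+\frac{v\theta}{2-2\theta/3}=\sqrt{2vu}+\frac u3=\frac mB\,\varepsilon(u).
\]
Markov's inequality now gives the tail bound. Jensen's inequality with $u=\log2n$ gives the bound on the mean.

For $n\ge4$ we have $2\log2n\le3\log n$, and \eqref{eq:fine} follows. For $n=2,3$ we have $n\le3\log n$, and \eqref{eq:fine} follows from Lemma~\ref{lem:var}, which gives $\E\|\hat K-K\|_F^2\le B\tr K/m\le nB\|K\|/m$.
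\end{proof}

\paragraph{Extension to Matrix Chernoff Bounds.}
Lemma~\ref{lem:exp} makes no assumption on rank. Applied to each term of a sum $S$ of independent matrices $0\preceq P_i\preceq I$, it gives $\E\tr e^{\theta S}\le\tr e^{(e^\theta-1)\E S}$ for every real $\theta$. The usual matrix Chernoff bounds \citep[Corollary~5.2]{Tropp12} follow from this by Markov's inequality.

\section{Canonical Correlation Analysis (CCA)}

Consider now two views of the sample, with kernel matrices $K_x,K_y$ and regularizers $\gamma_x,\gamma_y>0$. Write $A_x=(K_x+\gamma_xI)^{-1}$ and $A_y=(K_y+\gamma_yI)^{-1}$. \citet{LP14} formulate kernel CCA as the eigenproblem for
\[
T:=\begin{pmatrix}0&A_xK_y\\A_yK_x&0\end{pmatrix},
\]
which they denote by $R^{-1}L$. RCCA uses independent approximations $\hat K_x,\hat K_y$ built from $m_x,m_y$ features. A hat on any other quantity means that it is computed from these approximations. With $\gamma=\min(\gamma_x,\gamma_y)$ and $m=\min(m_x,m_y)$, their Theorem~4 asserts that
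\begin{equation}\label{eq:claim}
\E\|\hat T-T\|\le\frac n\gamma\left(\sqrt{\frac{3\log2n}{m}}+\frac{2\log2n}{m}\right).
\end{equation}
Their argument applies matrix Bernstein to summands that share the random factor $\hat A_x$, and so are not independent. It also centers the sum at $(\E\hat A_x)K_y$ and omits the bias $(\E\hat A_x-A_x)K_y$. Section~\ref{sec:lower} shows that this bias alone can exceed the right side of \eqref{eq:claim}.

\subsection{Convergence of RCCA}

Multiplying by $\hat K_x+\gamma_xI$ removes the random inverse, after which Lemma~\ref{lem:var} applies.

\begin{theorem}\label{thm:cca}
If the features of both views satisfy \eqref{eq:features}, then
\[
\E\|\hat T-T\|\le\frac n\gamma\sqrt{\frac{3+n/\gamma}{m}}.
\]
In particular, \eqref{eq:claim} holds whenever $n/\gamma\le3(\log2n-1)$.
\end{theorem}
\begin{proof}
Let $\Delta_x=\hat K_x-K_x$ and $\Delta_y=\hat K_y-K_y$. Let $D=\hat A_x\hat K_y-A_xK_y$ be the upper right block of $\hat T-T$. Since $(\hat K_x+\gamma_xI)A_x=I+\Delta_xA_x$,
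\[
(\hat K_x+\gamma_xI)D=\Delta_y-\Delta_xA_xK_y.
\]
The two terms on the right are independent and centered, and $\hat K_x+\gamma_xI\succeq\gamma I$. By Lemma~\ref{lem:var} and \eqref{eq:features},
\[
\gamma^2\,\E\|D\|_F^2\le\E\|\Delta_y\|_F^2+\E\|\Delta_xA_xK_y\|_F^2
\le\frac{3n^2}{2m}+\frac{2n}{m}\tr(K_yA_xK_xA_xK_y).
\]
The eigenvalues of $A_xK_xA_x$ have the form $\lambda/(\lambda+\gamma_x)^2\le1/(4\gamma)$, and $\tr K_y^2\le(\tr K_y)^2\le n^2$. The last trace is thus at most $n^2/(4\gamma)$, and
\[
\E\|D\|_F^2\le\frac{n^2}{2\gamma^2m}\Bigl(3+\frac n\gamma\Bigr).
\]
The same bound holds for the other block. Add the two and conclude as in Theorem~\ref{thm:pca}.
\end{proof}

\paragraph{Extension to Canonical Correlations.}
The rate in \eqref{eq:claim} is correct for the squared eigenvalues, for every $\gamma$. To see this, we change one view at a time, as in \citet{Wang16}. Let $G_x=K_xA_x=I-\gamma_xA_x$, and define $G_y$ likewise. These matrices and their approximations lie between $0$ and $I$. Since
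\[
\det(tI-T)=\det(t^2I-A_xK_yA_yK_x)=\det(t^2I-G_xG_y),
\]
the eigenvalues of $T$ are $\pm\rho_j$, where $\rho_1^2\ge\dots\ge\rho_n^2$ are the eigenvalues of both $G_y^{1/2}G_xG_y^{1/2}$ and $G_x^{1/2}G_yG_x^{1/2}$. By Weyl's inequality, replacing $G_x$ by $\hat G_x$ changes each $\rho_j^2$ by at most
\[
\|\hat G_x-G_x\|=\|\gamma_x\hat A_x\Delta_xA_x\|\le\|\Delta_x\|/\gamma.
\]
Replacing $G_y$ next costs at most $\|\Delta_y\|/\gamma$. Theorem~\ref{thm:pca} then gives
\[
\E\max_j|\hat\rho_j^2-\rho_j^2|\le\frac n\gamma\sqrt{\frac6m}.
\]

\section{Tightness of the RCCA Bound}\label{sec:lower}

The extra term $n/\gamma$ in Theorem~\ref{thm:cca} is needed. When $m<n$, the matrix $\hat K_x$ has a null space on which $\hat A_x$ equals $1/\gamma$, however well conditioned $K_x$ is. The second view can be chosen to detect this.

\begin{theorem}\label{thm:lower}
Let $m,r\ge1$ be integers, $n=2mr$, and $0<\gamma\le r/200$. In both views, use the Gaussian kernel $k(x,x')=e^{-2(x-x')^2}$ on $\reals$, the regularizer $\gamma$, and $m$ Fourier features. There is a sample of size $n$ for which
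\[
\E\|\hat T-T\|\ge\frac{n}{10\gamma}.
\]
This holds with or without the factor $\sqrt2$ in the features.
\end{theorem}
\begin{proof}
First let $r=1$, and take $x_j=j$. The matrix $K_x$ has unit diagonal, and its off-diagonal row sums are at most $2\sum_{j\ge1}e^{-2j}<1/3$. Hence $K_x\succeq\frac23I$, and $\|A_xK_y\|\le3n/2$ for any second view.

The rank of $\hat K_x$ is at most $m=n/2$, so the positive definite matrix $Q=\E\hat A_x$ has trace at least $n/(2\gamma)$. The average of $s^TQs$ over $s\in\{-1,1\}^n$ equals $\tr Q$. We can therefore fix a deterministic sign vector $s$ with $s^TQs\ge n/(2\gamma)$. Take $y_j=s_j/2$. Then
\[
K_y=(1-\beta)\mathbf 1\mathbf 1^T+\beta ss^T\succeq\beta ss^T,\qquad\beta=\frac{1-e^{-2}}2>0.43.
\]
Since $QK_y$ is similar to $Q^{1/2}K_yQ^{1/2}$,
\[
\|QK_y\|\ge\lambda_{\max}(Q^{1/2}K_yQ^{1/2})\ge\beta\,s^TQs\ge0.215\,\frac n\gamma.
\]
We have $\E\hat K_y=cK_y$, where $c=1$ with the factor $\sqrt2$ and $c=\frac12$ without it. Jensen's inequality, the independence of $\hat K_x$ and $\hat K_y$, and $\gamma\le1/200$ give
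\[
\E\|\hat T-T\|\ge\|cQK_y-A_xK_y\|\ge\frac n\gamma\,(0.1075-1.5\gamma)\ge\frac n{10\gamma}.
\]

For general $r$, build this example with $2m$ points and regularizer $\gamma/r$, and repeat each pair $(x_j,y_j)$ exactly $r$ times. Every exact or approximate kernel matrix $M$ becomes $M\otimes J$, where $J$ is the $r\times r$ matrix of ones. As $J^2=rJ$, any two such matrices satisfy
\[
(M\otimes J+\gamma I)^{-1}(M'\otimes J)=\bigl((M+\tfrac\gamma rI)^{-1}M'\bigr)\otimes\tfrac1rJ.
\]
Since $\|J/r\|=1$, the error is unchanged. Its mean is at least $2m/(10\gamma/r)=n/(10\gamma)$.
\end{proof}

\paragraph{A Numerical Counterexample.}
Take $n=10^4$, $m=5000$ and $\gamma=10^{-3}$. The right side of \eqref{eq:claim} is below $0.082\,n/\gamma$, while the left side is at least $0.1\,n/\gamma$.

\paragraph{Range of Validity.}
Take $\gamma=r/200$, so that $n/\gamma=400m$. Theorems~\ref{thm:cca} and~\ref{thm:lower} place the expected error between $0.1\,n/\gamma$ and $21\,n/\gamma$. Hence the factor $\sqrt{3+n/\gamma}$ cannot be replaced by any function that is $o(\sqrt{n/\gamma})$.

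Moreover, \eqref{eq:claim} fails in this example as soon as $m\ge400\log2n$, because its right side is then below $0.092\,n/\gamma$. For large $m$, the choice $r=\lfloor e^{m/400}/(4m)\rfloor$ meets this condition and has $n/\gamma=O(\log n)$. Thus \eqref{eq:claim} always holds when $n/\gamma\le3(\log2n-1)$, and this statement becomes false if $3$ is replaced by a sufficiently large absolute constant.

\end{document}
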